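# The number of Gaussian regimes needed to replace the Student's *t* regimes of a mixture autoregressive model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the Gaussian and Student's $t$ mixture autoregressive (G-StMAR) model can be approximated by a purely Gaussian mixture autoregression of the same order with $K$ regimes. Suppose that the Student's $t$ regimes have degrees of freedom $\nu_m$ and that their first differences have distinct autocorrelations. This is no restriction if there is one such regime, and it holds generically if the order is at least two. We show that the smallest Kullback–Leibler divergence per observation is then $\exp\{-\pi\sqrt{2\nu_*K}+O(\log K)\}$, where $1/\nu_*=\sum_m1/(2\nu_m-\min_n\nu_n)$. The lower bound requires no compactness of the Gaussian model's parameter space. Under the same condition, $(1+o(1))(\log T)^2/(2\pi^2\nu_*)$ Gaussian regimes are necessary and sufficient to imitate a sample of length $T$.

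## 1 Introduction

The Gaussian mixture autoregressive (GMAR) model of Kalliovirta, Meitz, and Saikkonen (2015) has a known stationary distribution, and its regimes are conditionally homoscedastic. Meitz, Preve, and Saikkonen (2018) constructed a counterpart with heavy-tailed, conditionally heteroscedastic Student's $t$ regimes. Virolainen (2020) combined the two types in the G-StMAR model. In the application of that paper, the combined model had better information criteria than GMAR models with up to four regimes.

A $t$-distribution is a scale mixture of normal distributions, so a Student's $t$ regime is a continuum of Gaussian regimes. One may therefore ask how much the Student's $t$ regimes add, and how far they can be dispensed with by increasing the number of Gaussian ones.

In this paper, we answer the question for GMAR models of the same autoregressive order. If the first differences of the Student's $t$ regimes have distinct autocorrelations, we find the best approximation error up to a polynomial factor in the number of regimes. The costs of the Student's $t$ regimes add up, but not at the prices they would have in isolation. The heaviest tail conceals the others, so that regime $m$ costs in proportion to $1/(2\nu_m-\min_n\nu_n)$ rather than $1/\nu_m$. This leads to a sharp threshold for the number of Gaussian regimes at which the two models become statistically indistinguishable.

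The closest earlier results concern a single function of one variable. Root-exponential rates go back to Newman (1964), and were obtained for sums of exponentials by Braess and Hackbusch (2005); see also Beylkin and Monzón (2010). The preprint *Sharp Gaussian Approximation on the Line* (2026, Theorem 13.1) shows that, to leading order, $L^2/(\beta\pi^2)$ centered Gaussians are needed to approximate $(1+x^2)^{-\beta/2}$ uniformly within $e^{-L}$. It also considers Gaussians with free centers. Our upper bound rests on a quadrature rule of this known kind, with the tapered nodes discussed by Trefethen, Nakatsukasa, and Weideman (2021), and we claim no novelty for that rule. For statistical divergences, Ma, Wu, and Yang (2024) determine the required number of components up to constant factors for classes of Gaussian location mixtures, and Nguyen (2026) studies which densities can be approximated in Kullback–Leibler divergence.

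Our main contribution is the lower bound, which does not follow from these results for two reasons. First, a GMAR model can have accurate conditional densities while nearly all of its stationary mass lies in regimes that the data never visit. Second, one has to rule out that a Gaussian regime helps to approximate several Student's $t$ regimes at once. In the last step of the proof we use Newman's idea of averaging the logarithm of a Blaschke product.

Section 2 defines the models and the approximation error. Section 3 states the results, Section 4 evaluates them for the interest rate spread models of Virolainen (2020), and Section 5 concludes. The proofs are in the appendices.

We write $n_d(\cdot;\boldsymbol\mu,\boldsymbol\Gamma)$ and $t_d(\cdot;\boldsymbol\mu,\boldsymbol\Gamma,\nu)$ for the $d$-dimensional normal and $t$ densities with mean $\boldsymbol\mu$ and covariance matrix $\boldsymbol\Gamma$, and $\mathbf 1$ for a vector of ones. Lebesgue measure is denoted by $|S|$, and $\langle\boldsymbol x\rangle=\max\{1,\|\boldsymbol x\|_\infty\}$. Positive constants $c$ and $C$ may change from line to line. They depend only on the true model unless otherwise stated.

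## 2 Models

### 2.1 The G-StMAR and GMAR models

Fix the order $p\ge1$ and let $d=p+1$. Regime $m$ is specified by a stationary linear AR($p$) process with mean $\mu_m$, coefficients $\boldsymbol\varphi_m$, error variance $\sigma_m^2>0$, and autocovariances $\gamma_{m,k}$. Let $\boldsymbol\Gamma_m$ be the $d\times d$ Toeplitz matrix of these autocovariances. In a stationary G-StMAR($p,M_1,M_2$) process, the vector $(y_t,\dots,y_{t-p})$ has the density

$$
f(\boldsymbol x)=\sum_{m=1}^{M_1}\alpha_mn_d(\boldsymbol x;\mu_m\mathbf 1,\boldsymbol\Gamma_m)+\sum_{m\in\mathcal S}\alpha_mt_d(\boldsymbol x;\mu_m\mathbf 1,\boldsymbol\Gamma_m,\nu_m).\tag{2.1}
$$

Here $\mathcal S=\{M_1+1,\dots,M_1+M_2\}$, $\nu_m>2$, and the weights $\alpha_m>0$ sum to one (Virolainen, 2020, Theorem 1 and its proof).

For $\boldsymbol x=(x_0,\dots,x_p)$, let $\boldsymbol x^+=(x_0,\dots,x_{p-1})$ and $\boldsymbol x^-=(x_1,\dots,x_p)$. Under $f$, both have the same density $\bar f$. The process $\boldsymbol y_t=(y_t,\dots,y_{t-p+1})$ is a Markov chain, and the conditional density of the next observation is $f(x_0\mid\boldsymbol x^-)=f(\boldsymbol x)/\bar f(\boldsymbol x^-)$. Both $f$ and $\bar f$ are unchanged when the order of the coordinates is reversed.

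The true process always has $M_2\ge1$. With $\nu=\min_{m\in\mathcal S}\nu_m$ and $\kappa=\nu+d$, there are constants $c_1,c_2>0$ such that

$$
c_1\langle\boldsymbol x\rangle^{-\kappa}\le f(\boldsymbol x)\le c_2\langle\boldsymbol x\rangle^{-\kappa},\qquad\bar f(\boldsymbol y)\le c_2\langle\boldsymbol y\rangle^{-\nu-p}.\tag{2.2}
$$

A GMAR model is the case $M_2=0$. We identify it with its density $g$ of the form (2.1), and define $\bar g$ and $g(\cdot\mid\cdot)$ as above. The set of all GMAR models of order $p$ with at most $K$ regimes is denoted by $\mathcal G_K$.

### 2.2 The approximation error

The expected loss of conditional log-likelihood per observation is

$$
D(g)=\mathrm E\log\frac{f(y_t\mid\boldsymbol y_{t-1})}{g(y_t\mid\boldsymbol y_{t-1})},
$$

where expectations are taken under the true process. We also use

$$
h_g(\boldsymbol y)=\int\Big(\sqrt{f(x\mid\boldsymbol y)}-\sqrt{g(x\mid\boldsymbol y)}\Big)^2dx,\qquad H(g)=\mathrm E\,h_g(\boldsymbol y_{t-1}).
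$$

The Hellinger bound and the chain rule for the Kullback–Leibler divergence give

$$
H(g)\le D(g)=\mathrm{KL}(f\|g)-\mathrm{KL}(\bar f\|\bar g)\le\mathrm{KL}(f\|g).\tag{2.3}
$$

We call the first $p-1$ autocorrelations of the first differences of a regime its *shape*. Thus the shape of regime $m$ is

$$
\boldsymbol\xi_m=(\xi_{m,1},\dots,\xi_{m,p-1}),\qquad\xi_{m,k}=\frac{2\gamma_{m,k}-\gamma_{m,k-1}-\gamma_{m,k+1}}{2(\gamma_{m,0}-\gamma_{m,1})}.
$$

**Assumption 1.** The shapes $\boldsymbol\xi_m$, $m\in\mathcal S$, are pairwise distinct.

The assumption is empty if $M_2=1$. If $p\ge2$, it excludes only a Lebesgue null set of parameters, because $\xi_{m,1}$ is a nonconstant rational function of $\boldsymbol\varphi_m$. It fails if $p=1$ and $M_2\ge2$.

## 3 Approximation by Gaussian regimes

For a nonempty set $J\subset\mathcal S$, define

$$
\frac1{\nu_J}=\sum_{m\in J}\frac1{2\nu_m-\nu},\qquad\nu_*=\nu_{\mathcal S}.
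$$

**Theorem 1.** *Consider a stationary G-StMAR($p,M_1,M_2$) process with $M_2\ge1$. There is a constant $C$ such that the following hold for all sufficiently large $K$.*

*(i) Some $g\in\mathcal G_K$ satisfies $D(g)\le K^C\exp\{-\pi\sqrt{2\nu_*K}\}$.*

*(ii) If the regimes in a nonempty set $J\subset\mathcal S$ have pairwise distinct shapes, then every $g\in\mathcal G_K$ satisfies*

$$
D(g)\ge H(g)\ge K^{-C}\exp\{-\pi\sqrt{2\nu_JK}\}.
$$

*In particular, under Assumption 1,*

$$
\inf_{g\in\mathcal G_K}D(g)=\exp\{-\pi\sqrt{2\nu_*K}+O(\log K)\}.
$$

Since $J$ can be a single regime, the error is $\exp\{-\Theta(\sqrt K)\}$ at every parameter value with $M_2\ge1$. Under Assumption 1, the leading term of the exponent depends only on the degrees of freedom. It does not depend on the order $p$, although the conditional $t$-distributions have $\nu_m+p$ degrees of freedom.

Assumption 1 cannot simply be dropped. If all the Student's $t$ regimes have the same mean and AR coefficients, they can share their Gaussian regimes. The last formula of Theorem 1 then holds with $\nu$ in place of $\nu_*$, and $\nu>\nu_*$ when $M_2\ge2$. This is shown after the proof of (i).

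Next, let $P_T$ and $Q_{T,g}$ be the distributions of $(y_{-p+1},\dots,y_T)$ under the true process and under the stationary GMAR process $g$. Let $\mathrm{TV}$ denote the total variation distance, with values in $[0,1]$, and put

$$
K_*(T)=\frac{(\log T)^2}{2\pi^2\nu_*}.
$$

**Theorem 2.** *Consider the process of Theorem 1 and a sequence of positive integers $K_T$. There is a constant $C$ such that the following hold as $T\to\infty$.*

*(i) If $K_T\ge K_*(T)+C\log T\log\log T$, then $\inf_{g\in\mathcal G_{K_T}}\mathrm{TV}(P_T,Q_{T,g})\to0$.*

*(ii) If Assumption 1 holds and $K_T\le K_*(T)-C\log T\log\log T$, then $\inf_{g\in\mathcal G_{K_T}}\mathrm{TV}(P_T,Q_{T,g})\to1$.*

Above the threshold, there are GMAR models against which no test of the true model has asymptotic power exceeding its size. This applies, in particular, to diagnostic tests based on quantile residuals. Below the threshold and under Assumption 1, the likelihood ratio separates the true model from each competitor, with error probabilities that vanish uniformly over the competitors.

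## 4 The interest rate spread models

The preferred model of Virolainen (2020, Table 1) is a G-StMAR($5,1,2$) model with degrees of freedom estimates $2.196$ and $4.320$. The reported AR coefficients give first shape coordinates of about $-0.10$ and $-0.15$ for the two Student's $t$ regimes, so Assumption 1 holds. Treating the estimates as true values, we obtain

$$
\frac1{\nu_*}=\frac1{2.196}+\frac1{6.444},\qquad\nu_*\approx1.64,\qquad K_*(T)\approx0.031(\log T)^2.
$$

Asymptotically, about three quarters of the Gaussian regimes go to replacing the regime with the heavier tail. The formula should not be read as a count for the sample of that study, since the remainder term need not be negligible at $T=776$. The restricted model of the same study has common AR coefficients and violates Assumption 1. For it, Theorem 1 gives only the order $\exp\{-\Theta(\sqrt K)\}$.

## 5 Conclusions

When the Student's $t$ regimes have distinct shapes, we have determined what they add to a GMAR model of the same order. For a sample of length $T$, they do the work of $(1+o(1))(\log T)^2/(2\pi^2\nu_*)$ Gaussian regimes, and no choice of parameters achieves the same with fewer. We have not found the exact exponent for general Student's $t$ regimes with a common shape, and we have not considered GMAR models of order higher than $p$.

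## Appendix A: A quadrature rule with positive weights

**Lemma 1.** *Fix $\beta,b,u_0>0$. For all large $L$, there are at most $L^2/(2\pi^2\beta)+CL\log L$ real nodes $w_i$ with weights $q_i>0$, both depending only on $\beta$ and $L$, such that for all $u\ge u_0$,*

$$
\Big|\Gamma(b+\beta)u^{-b-\beta}-\sum_iq_i\exp\{-(b+\beta)w_i-ue^{-w_i}\}\Big|\le CL^{b+1}e^{-L}u^{-b}.
$$

*Here $C$ depends only on $\beta$, $b$, and $u_0$.*

**Proof.** Let $F(z)=\exp\{-(b+\beta)z-ue^{-z}\}$, so that $\int_{\mathbb R}F=\Gamma(b+\beta)u^{-b-\beta}$. Let $N(z)=(Lz-\beta z^2/2)/\pi^2$. We have $N'(w)\ge1$ for real $w\le w^*=(L-\pi^2)/\beta$. We can therefore choose

$$
w_+\in[w^*-1,w^*],\qquad w_-\in[-3\log L-1,-3\log L]
$$

with $N(w_\pm)\in\mathbb Z+\frac12$. The nodes are the points of $(w_-,w_+)$ at which $N$ is an integer, and $q_i=1/N'(w_i)$. Their number is $N(w_+)-N(w_-)\le L^2/(2\pi^2\beta)+CL\log L$.

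Put $y_0=\frac\pi2(1-1/L)$. For $|y|\le y_0$ we have $\cos y\ge1/L$. As $t^be^{-t}$ is bounded on $t>0$, it follows that

$$
|F(w+iy)|\le CL^bu^{-b}e^{-\beta w}\exp\{-u_0e^{-w}/(2L)\}.\tag{A.1}
$$

Hence the integral of $F$ over $\mathbb R\setminus[w_-,w_+]$ is at most $CL^be^{-L}u^{-b}$. The same bound holds for $|F|$ on the vertical sides of the rectangle $[w_-,w_+]\times[-y_0,y_0]$.

We have

$$
N(w+iy)=N(w)+\frac{\beta y^2}{2\pi^2}+iyN'(w),
$$

so the nodes are the only zeros of $\sin\pi N$ in the rectangle. Apply the residue theorem to $F\pi\cot\pi N$. With $q=e^{2\pi iN}$ we have $\cot\pi N=-i-2iq/(1-q)$, and conjugate symmetry gives

$$
\Big|\sum_iq_iF(w_i)-\int_{w_-}^{w_+}F\Big|\le2\int_{\mathcal C}\frac{|F||q|}{|1-q|}\,|dz|,
$$

where $\mathcal C$ is the upper half of the boundary of the rectangle.

On the vertical sides, $|q|\le1$. Moreover, $\operatorname{Re}q\le0$ there if $\beta y^2\le\pi^2/2$, and otherwise $|q|\le e^{-2\pi y}$ is bounded away from one. Thus $|1-q|\ge c$. On the top side,

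$$
|q|=\exp\{-(1-1/L)(L-\beta w)\}\le\tfrac12,
$$

and (A.1) gives $|Fq|\le CL^be^{-L}u^{-b}$. The contour has length $O(L)$, which completes the proof. ∎

## Appendix B: Properties of the stationary distribution

The first lemma is a Poincaré inequality. It is proved by a path argument in the spirit of Diaconis and Stroock (1991).

**Lemma 2.** *Let $\rho(a,b)$ be either $|a-b|$ or $\min\{1,|a-b|\}$. For every measurable $\psi:\mathbb R^p\to\mathbb R$, there is $a_0\in\mathbb R$ such that*

$$
\int\rho(\psi(\boldsymbol y),a_0)^2\bar f(\boldsymbol y)\,d\boldsymbol y\le C\int\rho(\psi(\boldsymbol x^+),\psi(\boldsymbol x^-))^2f(\boldsymbol x)\,d\boldsymbol x.
$$

**Proof.** Denote the integral on the right by $\mathcal E$. For $k\ge0$, let $e_k^2$ be the average of $\rho(\psi(\boldsymbol x^+),\psi(\boldsymbol x^-))^2$ over $[-2^k,2^k]^d$. Since $\sum_{k:2^k\ge\langle\boldsymbol x\rangle}2^{-k\kappa}\le Cf(\boldsymbol x)$ by (2.2), we have

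$$
\sum_k2^{-k\nu}e_k^2\le C\mathcal E.
$$

Let $U_k,U_k'$ ($k\ge0$) be independent, with $U_k$ and $U_k'$ uniform on $[-2^k,2^k]^p$. Concatenate $U_k$ and $U_k'$, and move a window of length $p$ from one to the other in $p$ steps. The triangle inequality gives

$$
\|\rho(\psi(U_k),\psi(U_k'))\|_{L^2}\le pe_k.
$$

For $k\ge1$, the density of $U_{k-1}$ is at most $2^p$ times that of $U_k'$. Therefore $\|\rho(\psi(U_k),\psi(U_{k-1}))\|_{L^2}\le Ce_k$. Summing these bounds yields

$$
\|\rho(\psi(U_k),\psi(U_0'))\|_{L^2}\le C\sum_{i\le k}e_i.
$$

By (2.2), $\bar f$ is at most $C$ times the sum over $k$ of the densities of $U_k$ multiplied by $2^{-k\nu}$. Using the Cauchy–Schwarz inequality, we obtain

$$
\mathrm E\int\rho(\psi,\psi(U_0'))^2\bar f\le C\sum_k2^{-k\nu}\Big(\sum_{i\le k}e_i\Big)^2\le C\sum_k2^{-k\nu/2}\sum_{i\le k}2^{-i\nu/2}e_i^2\le C\mathcal E.
$$

Take $a_0=\psi(U_0')$ for a suitable realization of $U_0'$. ∎

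The second lemma will allow us to discard Gaussian regimes that are much too large somewhere, however remote or narrow they are.

**Lemma 3.** *There is a constant $A$ with the following property. Let $v$ be a positive log-concave function on $\mathbb R^d$ with $v(\boldsymbol x_*)>Af(\boldsymbol x_*)$ at some point $\boldsymbol x_*$. If the set $E=\{v>ef\}$ satisfies $\int_Ef\le\eta$ with $0<\eta<1/3$, then*

$$
\int\min\{v,f\}\le C\eta\log^{d+1}(1/\eta).
$$

**Proof.** For $R>1$, let $S_R=\{\boldsymbol x:\langle\boldsymbol x\rangle<R,\ v(\boldsymbol x)>R^{-\kappa}\}$. By (2.2) and integration over level sets,

$$
\int\min\{v,f\}\le C\int_1^\infty R^{-\kappa}|S_R|\,\frac{dR}R.
$$

The range $R>\eta^{-1/\nu}$ contributes at most $C\eta$, because $|S_R|\le(2R)^d$. It therefore suffices to show that

$$
R^{-\kappa}|S_R|\le C\eta(1+\log R)^d.\tag{B.1}
$$

Fix $\lambda\ge2$ with $(\lambda-1)^\kappa\ge ec_2(2\lambda)^{\kappa/2}$. Fix $A\ge1/c_1$ with $(Ac_1)^{1/2}e^{-\kappa}\ge2^\kappa ec_2$. Put $R_*=\langle\boldsymbol x_*\rangle$. For $\boldsymbol x\in S_R$, $0<t<1$, and $\boldsymbol z=(1-t)\boldsymbol x+t\boldsymbol x_*$, log-concavity gives

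$$
v(\boldsymbol z)>(Ac_1)^tR^{-\kappa(1-t)}R_*^{-\kappa t}.\tag{B.2}
$$

Note that $\boldsymbol z\in E$ whenever $v(\boldsymbol z)>ec_2\langle\boldsymbol z\rangle^{-\kappa}$. Note also that the set $E_R=E\cap\{\langle\boldsymbol z\rangle\le2\lambda R\}$ satisfies $|E_R|\le CR^\kappa\eta$.

Suppose first that $R_*\ge2\lambda R$, and take $t=\lambda R/R_*\le\frac12$. Then $(\lambda-1)R\le\langle\boldsymbol z\rangle\le(\lambda+1)R$. The function $(\lambda/t)^t$ is increasing on $(0,\frac12]$, so (B.2) gives

$$
v(\boldsymbol z)>R^{-\kappa}(\lambda/t)^{-\kappa t}\ge R^{-\kappa}(2\lambda)^{-\kappa/2}\ge ec_2\langle\boldsymbol z\rangle^{-\kappa}.
$$

Thus $\boldsymbol x\mapsto\boldsymbol z$ maps $S_R$ into $E_R$, and $|S_R|\le2^d|E_R|$.

Suppose next that $R_*<2\lambda R$. Put $\delta=1/(2+2\log R)$, and let $\boldsymbol z_1$ and $\boldsymbol z_2$ correspond to $t=1-\delta$ and $t=1-\delta/3$. Both points satisfy $\langle\boldsymbol z_i\rangle\le2\lambda R$. Since $R_*\ge1$ and $R^\delta\le e$, (B.2) gives

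$$
v(\boldsymbol z_i)>(Ac_1)^{1/2}e^{-\kappa}R_*^{-\kappa}\ge ec_2(R_*/2)^{-\kappa}.
$$

Hence $\boldsymbol z_i\in E_R$ if $\langle\boldsymbol z_i\rangle\ge R_*/2$. At least one of the two points meets this condition. Indeed, if $\boldsymbol z_1$ does not, then $\|\boldsymbol x_*\|_\infty=R_*$, and $\boldsymbol z_2=\frac23\boldsymbol x_*+\frac13\boldsymbol z_1$ has norm at least $\frac23R_*-\frac16R_*=R_*/2$. Consequently $|S_R|\le2(3/\delta)^d|E_R|$, and (B.1) holds in both cases. ∎

## Appendix C: Proofs

### C.1 Proof of Theorem 1

Put $\beta_m=(2\nu_m-\nu)/4>0$ for $m\in\mathcal S$. We prove the following two statements for all sufficiently large $L$.

**(U)** There is a GMAR model $g$ with at most $2L^2/(\pi^2\nu_*)+CL\log L$ regimes such that $\mathrm{KL}(f\|g)\le L^Ce^{-2L}$.

**(L)** Let $J$ be as in (ii). If $g\in\mathcal G_K$ and $H(g)\le e^{-2L}$, then $K\ge2L^2/(\pi^2\nu_J)-CL\log L$.

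By (2.3), part (i) follows from (U) with $L=\pi\sqrt{\nu_*K/2}-C'\log K$. Part (ii) follows from (L) with $L=\pi\sqrt{\nu_JK/2}+C'\log K$. In both cases $C'$ is a sufficiently large constant.

**Proof of (i).** The term $m\in\mathcal S$ of (2.1) is a constant multiple of $u^{-(\nu_m+d)/2}$, where

$$
u=\nu_m-2+(\boldsymbol x-\mu_m\mathbf 1)'\boldsymbol\Gamma_m^{-1}(\boldsymbol x-\mu_m\mathbf 1)\ge c\langle\boldsymbol x\rangle^2.
$$

Apply Lemma 1 with $\beta=\beta_m$ and $b=d/2+\nu/4$. Each term of the resulting sum is a positive multiple of $n_d(\boldsymbol x;\mu_m\mathbf 1,\frac12e^{w_i}\boldsymbol\Gamma_m)$. This is a Gaussian regime with the same mean and AR coefficients as regime $m$ and a rescaled error variance.

Replace every Student's $t$ term in this way and keep the Gaussian terms. The resulting function $g_1$ satisfies

$$
|g_1-f|\le\delta\langle\boldsymbol x\rangle^{-d-\nu/2},\qquad\delta=L^Ce^{-L}.
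$$

Define $R$ by $\delta R^{\nu/2}=c_1/2$, and add one white noise regime by setting

$$
g_2=g_1+R^{-\nu}n_d(\cdot\,;\mathbf 0,R^2I_d).
$$

Then $|g_2-f|\le C\delta\langle\boldsymbol x\rangle^{-d-\nu/2}$ everywhere, and $g_2\ge f/2$ on $\{\langle\boldsymbol x\rangle\le R\}$. The normalized function $g=g_2/\int g_2$ is a GMAR model. Since $\sum_{m\in\mathcal S}1/(2\beta_m)=2/\nu_*$, its number of regimes is as stated in (U).

From $\log t\le t-1$ we obtain

$$
\mathrm{KL}(f\|g)\le\int\big(f\log(f/g_2)-f+g_2\big).
$$

On $\{\langle\boldsymbol x\rangle\le R\}$, the integrand is at most $(f-g_2)^2/g_2\le C\delta^2\langle\boldsymbol x\rangle^{-d}$, so this region contributes at most $C\delta^2L$. Outside it, the added regime ensures that $\log(f/g_2)\le C+\|\boldsymbol x\|^2/(2R^2)$. As $\nu>2$, the outer region contributes at most $CR^{-\nu}+C\delta R^{-\nu/2}\le C\delta^2$. This proves (U). ∎

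We can now verify the claim made after Theorem 1. Suppose that the Student's $t$ regimes have the same mean and AR coefficients. Their terms in (2.1) are then multiples of $(u_m+Q(\boldsymbol x))^{-(\nu_m+d)/2}$, with constants $u_m>0$ and a common quadratic function $Q$. Apply Lemma 1 to each with $\beta=\nu/4$ and $b=(\nu_m+d)/2-\nu/4\ge d/2+\nu/4$. The nodes, and hence the Gaussian regimes, are the same for all $m$, so (U) holds with $\nu$ in place of $\nu_*$. The matching lower bound is (ii), with $J$ consisting of one regime for which $\nu_m=\nu$.

**Proof of (ii).** Put $\varepsilon=e^{-L}$ and let $g\in\mathcal G_K$ satisfy $H(g)\le\varepsilon^2$. We may assume that $K\le2L^2/(\pi^2\nu_J)$, since otherwise (L) holds. No constant below depends on $g$.

*Step 1: from conditional densities to joint densities.* Let $\ell=\log(g/f)$, $\psi=\log(\bar g/\bar f)$, and $\rho(a,b)=\min\{1,|a-b|\}$. We have

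$$
H(g)=\int\big(1-e^{(\ell(\boldsymbol x)-\psi(\boldsymbol x^-))/2}\big)^2f(\boldsymbol x)\,d\boldsymbol x,
$$

and $\min\{1,|t|\}\le3|1-e^{t/2}|$ for all real $t$. Hence $\int\rho(\ell(\boldsymbol x),\psi(\boldsymbol x^-))^2f\le9\varepsilon^2$. The functions $f$, $\ell$, and $\psi$ are invariant under reversal of the coordinates, so the same bound holds with $\boldsymbol x^+$ in place of $\boldsymbol x^-$. Therefore

$$
\int\rho(\psi(\boldsymbol x^+),\psi(\boldsymbol x^-))^2f\le36\varepsilon^2.
$$

Lemma 2 and the triangle inequality now give a number $a_0$ such that $\tilde g=e^{-a_0}g$ satisfies

$$
\int\min\{1,|\log(\tilde g/f)|\}^2f\le C\varepsilon^2.\tag{C.1}
$$

*Step 2: discarding regimes.* Write $\tilde g=\sum_kv_k$, with one weighted Gaussian density for each regime. Discard every $v_k$ that exceeds $Af$ somewhere, where $A$ is the constant of Lemma 3. Let $g^\circ$ be the sum of the remaining terms. Then $g^\circ\le KAf$.

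By (C.1), the set $E_0=\{|\log(\tilde g/f)|>1\}$ satisfies $\int_{E_0}f\le C\varepsilon^2$. It contains $\{v_k>ef\}$ for each $k$. Lemma 3 thus gives $\int\min\{v_k,f\}\le L^C\varepsilon^2$ for every discarded term.

On $E_0$, we use $|g^\circ/f-1|\le KA+1$. Outside $E_0$, we have $|\tilde g/f-1|\le2|\log(\tilde g/f)|$ and $v_k^2/f\le e^2\min\{v_k,f\}$. Combining these bounds with (C.1) and $K\le CL^2$, we find that

$$
\int\frac{(g^\circ-f)^2}f\le L^C\varepsilon^2.\tag{C.2}
$$

*Step 3: from densities to mixing measures.* Let $\boldsymbol Z=(x_0-x_1,\dots,x_{p-1}-x_p)$. Under any Gaussian regime, $\boldsymbol Z$ is a centered Gaussian vector with a Toeplitz covariance matrix. This matrix is determined by its diagonal element $e^w$ and by the shape $\boldsymbol\xi\in[-1,1]^{p-1}$.

The function $g^\circ$ thus defines a positive measure $G^\circ$ on the pairs $(w,\boldsymbol\xi)$, with at most $K$ atoms. The density $t_d(\cdot;\mu_m\mathbf 1,\boldsymbol\Gamma_m,\nu_m)$ is the mixture of $n_d(\cdot;\mu_m\mathbf 1,s\boldsymbol\Gamma_m)$ over $s>0$ with mixing density proportional to $s^{-\nu_m/2-1}e^{-(\nu_m-2)/(2s)}$. Hence $f$ defines a measure $G$ in the same way. Regime $m\in\mathcal S$ contributes to $G$ a measure on the line $\boldsymbol\xi=\boldsymbol\xi_m$, whose density is at least $ce^{-\nu_mw/2}$ for $w\ge0$.

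Put $\Delta=G^\circ-G$ and $a=\nu/4-1/L$. We claim that for every fixed polynomial $\Pi$ and all real $\tau$,

$$
\Big|\int e^{(a+i\tau)w}\,\Pi(\boldsymbol\xi)\,d\Delta\Big|\le L^C\varepsilon\,e^{\pi|\tau|/2},\tag{C.3}
$$

where $C$ may depend on $\Pi$.

For a unit vector $\boldsymbol\omega\in\mathbb R^p$, the variance of $\boldsymbol\omega'\boldsymbol Z$ under a Gaussian regime is $e^w(1+\boldsymbol\lambda'\boldsymbol\xi)$, where $\lambda_k=2\sum_i\omega_i\omega_{i+k}$. If $\boldsymbol\omega$ is the unit vector in the direction $(1,\boldsymbol\eta)$, then $\boldsymbol\lambda=2\boldsymbol\eta+O(\|\boldsymbol\eta\|^2)$. By the inverse function theorem, there is $r\in(0,1/(6p)]$ such that every $\boldsymbol\lambda\in[-r,r]^{p-1}$ arises from some $\boldsymbol\omega$. For such $\boldsymbol\lambda$ and $z=a+i\tau$, the formula for absolute normal moments gives

$$
\frac{2^z\Gamma(z+\frac12)}{\sqrt\pi}\int e^{zw}(1+\boldsymbol\lambda'\boldsymbol\xi)^z\,d\Delta=\int|\boldsymbol\omega'\boldsymbol Z|^{2z}(g^\circ-f)\,d\boldsymbol x.
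$$

By (2.2), $\int|\boldsymbol\omega'\boldsymbol Z|^{4a}f\le CL$. By the Cauchy–Schwarz inequality and (C.2), the right side is therefore at most $L^C\varepsilon$ in modulus. Stirling's formula gives $|\Gamma(z+\frac12)|\ge ce^{-\pi|\tau|/2}$. Consequently, the function

$$
\Phi(\boldsymbol\lambda)=e^{-\pi|\tau|/2}\int e^{zw}(1+\boldsymbol\lambda'\boldsymbol\xi)^z\,d\Delta
$$

satisfies $|\Phi|\le L^C\varepsilon$ on $[-r,r]^{p-1}$, uniformly in $\tau$. If $p=1$, this already proves (C.3).

If $p\ge2$, consider complex $\boldsymbol\lambda$ with all $|\lambda_k|\le1/(2p)$. Then $|\boldsymbol\lambda'\boldsymbol\xi|\le\frac12$, so $|(1+\boldsymbol\lambda'\boldsymbol\xi)^z|\le Ce^{\pi|\tau|/2}$. Furthermore,

$$
\int e^{aw}\,d(G^\circ+G)\le C\int|x_0-x_1|^{2a}(g^\circ+f)\le CK,
$$

because $g^\circ\le KAf$. Thus $\Phi$ is holomorphic and bounded by $CK$ on this polydisc.

Apply Cauchy's estimates along complex lines through the origin. Since $r\le1/(6p)$, the Taylor polynomial of $\Phi$ of total degree $n=\lceil L\rceil$ differs from $\Phi$ by at most $CK3^{-n}$ on $[-r,r]^{p-1}$. This polynomial is therefore also bounded by $L^C\varepsilon$ there.

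Markov's inequality states that $\sup|P'|\le(n^2/r)\sup|P|$ on $[-r,r]$ for polynomials $P$ of degree at most $n$. Applying it in one variable at a time gives $|\partial^{\boldsymbol k}\Phi(\mathbf 0)|\le L^C\varepsilon$ for every fixed multi-index $\boldsymbol k$. On the other hand,

$$
\partial^{\boldsymbol k}\Phi(\mathbf 0)=e^{-\pi|\tau|/2}\,z(z-1)\cdots(z-|\boldsymbol k|+1)\int e^{zw}\boldsymbol\xi^{\boldsymbol k}\,d\Delta.
$$

For large $L$, the distance from $a$ to the integers is at least $1/L$, so each factor $z-j$ has modulus at least $1/L$. This proves (C.3).

*Step 4: counting the regimes.* Let $\Xi$ be the set of shapes of all the true regimes, Gaussian ones included. Assign each atom of $G^\circ$ to a point of $\Xi$ that is nearest to its shape. For $m\in J$, let $K_m$ be the number of atoms assigned to $\boldsymbol\xi_m$. The shapes in $J$ are distinct, so $\sum_{m\in J}K_m\le K$.

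Fix $m\in J$, and let $w_1,\dots,w_{K_m}$ be the first coordinates of these atoms. Define

$$
B(w)=\prod_{j=1}^{K_m}\tanh\frac{w-w_j}2,\qquad\Psi(w)=B(w)^2e^{-w^2/L^2},
$$

$$
\Pi_m(\boldsymbol\xi)=\prod_{\boldsymbol\zeta\in\Xi\setminus\{\boldsymbol\xi_m\}}\|\boldsymbol\xi-\boldsymbol\zeta\|^2,\qquad\Pi_0(\boldsymbol\xi)=\|\boldsymbol\xi-\boldsymbol\xi_m\|^2\,\Pi_m(\boldsymbol\xi).
$$

Empty products are equal to one.

The function $\Psi$ is holomorphic in the strip $|\operatorname{Im}w|<\pi$. For real $w$ and $y$,

$$
\Big|\tanh\frac{w+iy}2\Big|^2=\frac{\cosh w-\cos y}{\cosh w+\cos y},
$$

which is at most $1+CL^{-2}$ when $|y|\le\pi/2+L^{-2}$. Since $K_m\le CL^2$, we have $|B|^2\le C$ in this smaller strip. Shifting the contour of integration shows that the Fourier transform of $\Psi$ satisfies

$$
|\hat\Psi(\tau)|\le CL\exp\{-(\pi/2+L^{-2})|\tau|\}.
$$

Fourier inversion and (C.3) then give

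$$
\Big|\int\Psi(w)e^{aw}\,\Pi_m(\boldsymbol\xi)\,d\Delta\Big|\le L^C\varepsilon.\tag{C.4}
$$

On the real line, $0\le\Psi\le1$, and $\Psi$ vanishes at the atoms assigned to $\boldsymbol\xi_m$. Every other atom satisfies $\|\boldsymbol\xi-\boldsymbol\xi_m\|\ge c$, and hence $\Pi_m\le C\Pi_0$. The polynomial $\Pi_0$ vanishes on the support of $G$. By (C.3) with $\tau=0$,

$$
\int\Psi e^{aw}\Pi_m\,dG^\circ\le C\int e^{aw}\Pi_0\,dG^\circ=C\int e^{aw}\Pi_0\,d\Delta\le L^C\varepsilon.
$$

Together with (C.4), this shows that $\int\Psi e^{aw}\Pi_m\,dG\le L^C\varepsilon$.

The integrand is nonnegative and $\Pi_m(\boldsymbol\xi_m)>0$. We may therefore keep only the contribution of regime $m$ over $0\le w\le W$, where $W=L/\beta_m$. On this interval, $e^{-w/L}$ and $e^{-w^2/L^2}$ are bounded below by a positive constant. Using Jensen's inequality and $\int_{\mathbb R}\log|\tanh(w/2)|\,dw=-\pi^2/2$, we obtain

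$$
L^Ce^{-L}\ge\frac1W\int_0^WB(w)^2e^{-\beta_mw}\,dw\ge\exp\Big\{-\frac{\pi^2K_m}W-\frac{\beta_mW}2\Big\}=\exp\Big\{-\frac{\pi^2\beta_mK_m}L-\frac L2\Big\}.
$$

It follows that $K_m\ge L^2/(2\pi^2\beta_m)-CL\log L$. Summing over $m\in J$ proves (L). ∎

### C.2 Proof of Theorem 2

**Proof of (i).** Apply (U) with $2L=\log T+C'\log\log T$, where $C'$ is so large that $T\,\mathrm{KL}(f\|g)\to0$. The number of regimes is at most $K_*(T)+O(\log T\log\log T)$. By the chain rule and (2.3),

$$
\mathrm{KL}(P_T\|Q_{T,g})=\mathrm{KL}(\bar f\|\bar g)+TD(g)\le T\,\mathrm{KL}(f\|g).
$$

The claim follows from Pinsker's inequality. ∎

**Proof of (ii).** Apply (L) with $J=\mathcal S$ and $2L=\log T-\log\log T$. If the constant in the theorem is large enough, then for large $T$ every $g\in\mathcal G_{K_T}$ satisfies $TH(g)>\log T$. It therefore suffices to prove that

$$
1-\mathrm{TV}(P_T,Q_{T,g})\le\frac C{TH(g)}.\tag{C.5}
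$$

Write $H=H(g)$ and $S=\sum_{t=1}^Th_g(\boldsymbol y_{t-1})$, so that $\mathrm ES=TH$. Let $\mathcal P$ be the transition operator of the true chain on the mean-zero functions in $L^2(\bar f)$. Lemma 2 with $\rho(a,b)=|a-b|$ gives

$$
\|\psi\|^2\le C\int\psi\,(\psi-\mathcal P\psi)\,\bar f
$$

for all such functions. By the Lax–Milgram theorem, there is a $\psi$ with $\psi-\mathcal P\psi=h_g-H$ and $\|\psi\|\le C\|h_g\|$. Since $0\le h_g\le2$, we have $\|\psi\|^2\le CH$.

The martingale decomposition of Gordin and Lifšic (1978) reads

$$
S-TH=\sum_{t=1}^T\big(\psi(\boldsymbol y_t)-\mathcal P\psi(\boldsymbol y_{t-1})\big)+\psi(\boldsymbol y_0)-\psi(\boldsymbol y_T).
$$

It gives $\operatorname{Var}S\le CTH$, and hence $P_T(S<TH/2)\le C/(TH)$ by Chebyshev's inequality.

Let $\Lambda=dQ_{T,g}/dP_T$ and

$$
V=\frac{\sqrt\Lambda}{\prod_{t=1}^T\big(1-h_g(\boldsymbol y_{t-1})/2\big)}.
$$

Given the past, the square root of $g(y_t\mid\boldsymbol y_{t-1})/f(y_t\mid\boldsymbol y_{t-1})$ has expectation $1-h_g(\boldsymbol y_{t-1})/2>0$. Successive conditioning therefore gives $\mathrm EV=\int(\bar f\bar g)^{1/2}\le1$. As $\sqrt\Lambda\le Ve^{-S/2}$, we conclude that

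$$
1-\mathrm{TV}(P_T,Q_{T,g})=\mathrm E\min\{1,\Lambda\}\le P_T(S<TH/2)+e^{-TH/4}\le\frac C{TH}.
$$

This is (C.5). ∎
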